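# Oblivious modewise sketches for testing halfspaces under product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halfspaces can be tested with a dimension-free number of queries under the Gaussian and uniform Boolean distributions, but not under arbitrary distributions. This work treats general product distributions and finds a dichotomy. If each feature takes two values, the error of the best halfspace can be estimated within $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ nonadaptive queries and unlabeled samples. The biases may be unknown and arbitrarily extreme. More generally, $\mathrm{poly}(N/\varepsilon)$ queries suffice for any given function of $N$ additive threshold functions, over alphabets of any size. The estimator compresses the label tensor by merging its modes at random and subsampling each merged mode. If features take three real values, then for every $\gamma>0$, estimating the error of the best halfspace to some constant accuracy requires $n^{1-\gamma}$ adaptive queries in dimension $n$. This holds for a known distribution with identical marginals and nearly matches the cost of learning.

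## 1 Background and Motivation

Deciding whether a model fits the data can be much cheaper than fitting it. Learning a halfspace in $\mathbb R^n$ takes a number of labels linear in $n$, but the error of the best halfspace is a single number. It is natural to ask which input distributions allow this number to be estimated at a cost independent of $n$.

Property testing makes the question precise [8]. The *distance* from a $\pm1$-valued function $f$ to a class $\mathcal C$ under a distribution $\mu$ is
$$\min_{h\in\mathcal C}\ \Pr_{x\sim\mu}[f(x)\ne h(x)].$$
An algorithm may draw from $\mu$ and query $f$ at points of its choice. A *tester* distinguishes distance zero from distance at least $\varepsilon$. The stronger task of estimating the distance within $\varepsilon$ is also called *fully tolerant testing*.

Matulef et al. [11] gave $\mathrm{poly}(1/\varepsilon)$-query halfspace testers for the Gaussian distribution and the uniform distribution on the cube. De, Mossel & Neeman [6] obtained fully tolerant testers in Gaussian space, using $N^{\mathrm{poly}(\log N/\varepsilon)}$ queries for intersections of $N$ halfspaces. These results are tied to their distributions. Under an unknown rotation-invariant distribution, Harms [9] tests halfspaces from about $\sqrt n$ examples. Under an arbitrary unknown distribution, Chen & Patel [5] show that testing has nearly linear cost.

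Product distributions lie between these cases, and halfspaces are agnostically learnable under all of them [3]. To our knowledge, dimension-free testing under general product distributions has been open even for one halfspace, Boolean features and no tolerance. One difficulty is that a linear form in very biased bits can be far from Gaussian although no bit is influential.

This article makes two contributions.

- We estimate the distance to any given function of $N$ halfspaces with $\mathrm{poly}(N/\varepsilon)$ nonadaptive queries under every unknown product distribution on $\{0,1\}^n$ (Theorem 2.6). The estimator also yields a tester with one-sided error. The result holds over all finite alphabets for the additive thresholds $\operatorname{sgn}\sum_i p_i(x_i)$, which are the halfspaces in one-hot encoded features.
- We show that the result fails for halfspaces in numerical features as soon as a feature may take three values. Distance estimation then requires $n^{1-\gamma}$ queries (Theorem 2.9), whereas $O(n/\varepsilon^2)$ labeled examples always suffice.

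Several ingredients have earlier sources. Random partitions of the coordinates come from junta testing [2, 7]. Compressing one mode at a time and summing the errors is how Iwen et al. [10] and Pietrosanu et al. [15] analyze modewise embeddings in Frobenius norm. Our sampling step adapts the best-response argument for dense graphs [8]; see also [1]. Our merging step is a Lindeberg replacement, as in [12], combined with the classical splitting of a sum into small increments and rare jumps [14]. The lower bound uses moment matching. The main new step is Lemma 2.2, which replaces an arbitrary function of a block of features by an additive one, without hypercontractivity.

## 2 Theoretical Results

### 2.1 Notation

Let $\mu$ be a product distribution on a finite set $\Omega=\Omega_1\times\cdots\times\Omega_n$, and let $f:\Omega\to[-1,1]$. Throughout, $\varepsilon\in(0,1)$, $\operatorname{sgn}0=1$, and $C$ is an absolute constant that may change between occurrences. A map $p:\Omega\to\mathbb R^t$ is *additive* if $p(x)=\sum_ip_i(x_i)$. When each $\Omega_i$ consists of two real numbers, the additive maps are exactly the affine maps.

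A *rule of size $N$* is a function
$$G(v)=\Gamma(\operatorname{sgn}\ell_1(v),\ldots,\operatorname{sgn}\ell_N(v)),\qquad \ell_j(v)=\langle\alpha_j,v\rangle-\theta_j,$$
on $\mathbb R^t$, where $\Gamma:\{\pm1\}^N\to[-1,1]$ is arbitrary. We require the $\alpha_j$ to span $\mathbb R^t$, so that $t\le N$, and to have positive inner product with a common vector $e$. The latter fixes a convention for ties: a small shift along $e$ moves a point off all the hyperplanes without changing $G$. Taking $t=N$ and $\ell_j(v)=v_j$ gives arbitrary functions of $N$ thresholds. Define
$$\operatorname{opt}(f)=\max_{p\text{ additive}}\mathbb E_\mu[f\,G(p)].$$
For $\pm1$-valued $f$ and $G$, the distance from $f$ to the class $\{G(p)\}$ is $(1-\operatorname{opt}(f))/2$.

To form the *sketch*, draw a uniformly random map $\pi:[n]\to[k]$, with blocks $B_b=\pi^{-1}(b)$, and independent samples $x^1,\ldots,x^r\sim\mu$. The sketch is the order-$k$ tensor
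$$\mathbf T(a_1,\ldots,a_k)=f\big(x^{a_1}_{B_1},\ldots,x^{a_k}_{B_k}\big),\qquad a\in[r]^k.$$
Each entry costs one query. We define $\operatorname{opt}(\mathbf T)$ using the uniform distribution on $[r]^k$. We write $\operatorname{opt}_\pi(f)$ for the optimum under $\mu$ over the larger class of *block-additive* maps $\sum_bp_b(x_{B_b})$.

Finally, $f=\sum_{S\subseteq[n]}f_S$ is the Efron–Stein decomposition [13, Chapter 8]. Its terms are orthogonal, and $f_S$ depends only on $x_S$ and has mean zero in each of those coordinates. The operator $\mathbb E_B$, which averages over $x_B$, retains exactly the terms with $S\cap B=\emptyset$. Norms of functions are $L^2$ norms.

### 2.2 Additive Classifiers Under Random Merging

We first show that merging coordinates at random barely increases the optimum. The following lemma finds a scale at which the rule can be smoothed while the blocks have bounded total truncated variance.

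**Lemma 2.1.** *Let $p$ be block-additive and let $K=N^3/\varepsilon^2$. There are a Euclidean norm $|\cdot|$ on $\mathbb R^t$, a vector $c$ and maps $u_b(x_{B_b})$ such that*
$$\sum_b\mathbb E\min(1,|u_b|^2)\le K,\qquad \mathbb E\Big|G(p)-\Psi\Big(c+\sum_bu_b\Big)\Big|\le C\varepsilon .$$
*Here $\Psi(v)=\mathbb E\,G(v+\zeta)$, with $\zeta$ standard Gaussian for $|\cdot|$. The $i$th derivative of $\Psi$ along any unit vector is at most $\sqrt{i!}$ in absolute value.*

*Proof.* Since $\Omega$ is finite, a small shift along $e$ ensures that no $\ell_j(p(x))$ vanishes. Let $K_0=(N/\varepsilon)^2$, let $x'$ be an independent copy of $x$, and put
$$D_j(\lambda)=\sum_b\mathbb E\min\big(1,\lambda^2\langle\alpha_j,p_b(x)-p_b(x')\rangle^2\big).$$
This function is continuous and vanishes at zero. If it reaches $K_0$, choose $\lambda_j>0$ with $D_j(\lambda_j)=K_0$. Otherwise, choose $\lambda_j$ so large that $\lambda_j|\ell_j(p)|\ge\sqrt{K_0}$ everywhere. In both cases $D_j(\lambda_j)\le K_0$ and, using Lemma A.1 in the first case,
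$$\Pr[\lambda_j|\ell_j(p)|\le y]\le C(1+y)/\sqrt{K_0}\qquad(y\ge0).$$

Set $|v|^2=\sum_j\lambda_j^2\langle\alpha_j,v\rangle^2$. Each $\lambda_j\langle\alpha_j,\zeta\rangle$ has variance at most one. Adding $\zeta$ to $p$ therefore changes at least one of the $N$ signs with probability at most $CN/\sqrt{K_0}=C\varepsilon$.

Also, $\sum_b\mathbb E\min(1,|p_b(x)-p_b(x')|^2)\le NK_0=K$. Fix a value of $x'$ for which this bound holds, and take $u_b=p_b-p_b(x')$ and $c=p(x')$.

The $i$th derivative of $\Psi$ along a unit vector $y$ is $\mathbb E[G(v+\zeta)\mathrm{He}_i(\langle y,\zeta\rangle)]$, where the inner product is that of $|\cdot|$. The Hermite polynomial $\mathrm{He}_i$ has second moment $i!$, which gives the last claim. ∎

The next lemma makes a single block additive. Its error is superlinear in the weight $w$ of the block, so the errors can be summed over many light blocks.

**Lemma 2.2.** *Let $x=(x_i)_{i\in B}$ have independent coordinates and let $H$ be a Hilbert space. Let $Y=g_0+X$, where $g_0\in H$ has norm at most one, $X=\sum_iX_i(x_i)$, and the $H$-valued $X_i$ have mean zero. Let $\Phi:\mathbb R^t\to H$ satisfy $\Phi(0)=0$ and $\|\Phi\|\le2$, with its first three derivatives along unit vectors bounded by $3$. Suppose that a map $u(x)\in\mathbb R^t$ satisfies*
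$$\mathbb E\|X\|^2+\mathbb E\min(1,|u|^2)\le w\le1.$$
*Then there is a random additive map $u'$, drawn independently of $x$, such that*
$$\big|\mathbb E\langle Y,\Phi(u)\rangle-\mathbb E\langle Y,\Phi(u')\rangle\big|\le Cw^{23/22},\qquad \mathbb E\min(1,|u'|^2)\le4\sqrt w .$$

*Proof.* Assume $w>0$ and write $w=\gamma^{22}$. The permitted error is $C\gamma^{23}$. Let $A_i=\{\|X_i\|>\gamma^5\}$, and let $Q$ be the event that no $A_i$ occurs. Split $u$ into three parts with disjoint supports:
$$s=u\,1_{Q\cap\{|u|\le\gamma\}},\qquad j=u\,1_{Q\cap\{|u|>\gamma\}},\qquad u\,1_{Q^c}.$$
Then $\Phi(u)=\Phi(s)+\Phi(j)+\Phi(u1_{Q^c})$. Moreover, $\mathbb E|s|^2\le w$ and $\Pr[j\ne0]\le\gamma^{20}$.

Put $s_i=\mathbb E[s\mid x_i]-\mathbb Es$. The matrix $\operatorname{Cov}(s)-\sum_i\operatorname{Cov}(s_i)$ is the covariance of $s-\sum_is_i$. Let $\xi$ be an independent centered Gaussian vector with this covariance, and let $z$ be an independent copy of $x$. Define
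$$S=\mathbb Es+\sum_is_i(x_i)+\xi,\qquad J=j(z)+\sum_i1_{A_i}\,u(x_i,z_{-i}),\qquad u'=S+J .$$
For fixed $(z,\xi)$, the map $u'$ is additive in $x$.

Introduce an extra index $0$, with $A_0=\{j(z)\ne0\}$ and $X_0=0$, and write $X_{-i}=X-X_i$. The pairs $(1_{A_i},X_i)$ are independent, and Markov's inequality gives
$$\sum_{i\in B\cup\{0\}}\mathbb E\big[1_{A_i}(1+\|X_i\|)\big]\le3\gamma^{12}.\tag{1}$$
Since $\mathbb E|S|^2=\mathbb E|s|^2$, we obtain $\mathbb E\min(1,|u'|^2)\le w+3\gamma^{12}\le4\sqrt w$. We prove the other claim in three steps.

*Small increments.* The vectors $s$ and $S$ have the same mean, the same covariance, and the same conditional mean given any one $x_i$. Both have fourth moment at most $C\gamma^2w$; for $S$, use $|s_i|\le2\gamma$ and Lemma A.2. Expand $\langle g_0,\Phi(y)\rangle$ to second order and $\langle X,\Phi(y)\rangle$ to first order at $y=0$. The Taylor polynomials have the same expectation for $y=s$ and $y=S$. The remainders total at most $C(|y|+\|X\|)|y|^2$, so Cauchy–Schwarz gives
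$$|\mathbb E\langle Y,\Phi(s)-\Phi(S)\rangle|\le C\gamma w=C\gamma^{23}.\tag{2}$$

*Jumps.* Let the index $i$ range over either $B$ or $B\cup\{0\}$. Suppose that $Z$ and the $Z_i$ are random vectors of norm at most $2$, that $Z=0$ when no $A_i$ occurs, and that $Z=Z_i$ when only $A_i$ occurs. Considering the cases of zero, one and several events shows that
$$\Big|\langle Y,Z\rangle-\sum_i1_{A_i}\langle g_0+X_i,Z_i\rangle\Big|\le4\sum_i1_{A_i}\Big(\|X_{-i}\|+(1+\|X_i\|)\sum_{l\ne i}1_{A_l}\Big).$$
By independence and (1), the right side has expectation at most $C(\gamma^{12}\sqrt w+\gamma^{24})\le C\gamma^{23}$.

Apply this first over $B$, with $Z=\Phi(u1_{Q^c})$ and $Z_i=\Phi(u)$. Apply it next over $B\cup\{0\}$, with $Z=\Phi(J)$, $Z_0=\Phi(j(z))$ and $Z_i=\Phi(u(x_i,z_{-i}))$. Each term with $i\in B$ has the same expectation in the two applications. The term with $i=0$ has expectation $\mathbb E\langle g_0,\Phi(j)\rangle$.

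It remains to bound $\mathbb E\langle X,\Phi(j)\rangle$. When $j\ne0$, the vector $X$ equals $X^\flat=\sum_iX_i1_{A_i^c}$. The mean of $X^\flat$ has norm at most $w/\gamma^5$ and its summands have norm at most $\gamma^5$, so Lemma A.2 gives $\mathbb E\|X^\flat\|^4\le C\gamma^{32}$. By Hölder's inequality, $|\mathbb E\langle X,\Phi(j)\rangle|\le C\gamma^8(\gamma^{20})^{3/4}$. Hence
$$|\mathbb E\langle Y,\Phi(j)+\Phi(u1_{Q^c})-\Phi(J)\rangle|\le C\gamma^{23}.\tag{3}$$

*Interaction.* The vector $\Phi(S+J)-\Phi(S)-\Phi(J)$ has norm at most $6|S|$ and vanishes unless some $A_i$ occurs. For $i\in B$, we have $\mathbb E[s\mid x_i]=0$ on $A_i$, so on that event $S$ equals $S_{-i}=\sum_{l\ne i}s_l+\xi$. Put $S_{-0}=S$. For every $i$, the pair $(X_{-i},S_{-i})$ is independent of $(1_{A_i},X_i)$, and each of its entries has second moment at most $w$. Using $\|Y\|\le(1+\|X_i\|)(1+\|X_{-i}\|)$ and (1),
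$$|\mathbb E\langle Y,\Phi(S+J)-\Phi(S)-\Phi(J)\rangle|\le C\gamma^{12}\sqrt w=C\gamma^{23}.\tag{4}$$
Adding (2), (3) and (4) completes the proof. ∎

Proposition 2.3 applies this replacement to one merged mode after another.

**Proposition 2.3.** *If $k\ge(2N/\varepsilon)^C$, then $\mathbb E_\pi\operatorname{opt}_\pi(f)\le\operatorname{opt}(f)+\varepsilon$.*

*Proof.* It suffices to obtain error $C\varepsilon$. Set
$$K=N^3/\varepsilon^2,\qquad\delta=\varepsilon^2/K,\qquad L=K+1/\delta,\qquad\tau=(\varepsilon/L)^{22},$$
and define
$$g=\sum_S(1-\delta)^{|S|}f_S,\qquad g^\pi=\sum_S(1-\delta)^{|\pi(S)|}f_S.$$
We have $g(x)=\mathbb Ef(\tilde x)$, where $\tilde x$ resamples each coordinate of $x$ with probability $\delta$. In particular, $|g|\le1$. The influences $I_i=\sum_{S\ni i}\|g_S\|^2$ sum to at most $1/\delta$, because $s(1-\delta)^s\le1/\delta$ for all $s\ge0$.

*Properties of the partition.* Let $R_b=\sum_{|S\cap B_b|\ge2}g_S$. Let $\nu_b$ be the sum of the influences in $B_b$ with the largest one omitted. We claim that
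$$\mathbb E_\pi\|g-g^\pi\|^2,\quad\mathbb E_\pi\sum_b\|R_b\|^2,\quad\mathbb E_\pi\sum_b\nu_b^2\quad\text{are each at most }\frac1{\delta^2k}.\tag{5}$$

For the first quantity, reveal $\pi$ on $S$ one element at a time. The first collision follows exactly $a$ distinct values with probability at most $a/k$, and in that case $|\pi(S)|\ge a$. The expected squared difference of the two multipliers is therefore at most $\sum_aa(1-\delta)^a/k\le1/(\delta^2k)$. For the second, the expected number of blocks meeting $S$ twice or more is at most $|S|^2/k$. For the third, use $\nu_b^2\le\sum_{i\ne l\in B_b}I_iI_l$, where the sum is over ordered pairs.

*Smoothing.* Fix $\pi$ and apply Lemma 2.1 to an optimal block-additive map. Write $F=\Psi(c+\sum_bu_b)$ and $e_b=\mathbb E\min(1,|u_b|^2)$. Since $|\Psi(v+a)-\Psi(v)|\le2\min(1,|a|)$,
$$\sum_S|\pi(S)|\,\|F_S\|^2=\sum_b\|F-\mathbb E_{B_b}F\|^2\le4K.$$
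As $(1-(1-\delta)^s)^2\le\delta s$ for integers $s\ge0$, Cauchy–Schwarz gives $|\mathbb E[(f-g^\pi)F]|\le2\sqrt{\delta K}=2\varepsilon$. Thus
$$\operatorname{opt}_\pi(f)\le\mathbb E[gF]+\|g-g^\pi\|+C\varepsilon.\tag{6}$$

*Replacement.* For $b=1,\ldots,k$, we replace $u_b$ by a random additive map $u_b'$, using fresh randomness. Empty blocks need no replacement. Let
$$W=c+\sum_{a<b}u_a'+\sum_{a>b}u_a,\qquad w_b=e_b+\sum_{i\in B_b}I_i.$$
Then $W$ is independent of $x_{B_b}$, and $\sum_bw_b\le L$. We bound the change in $\mathbb E[g\,\Psi(W+u_b)]$ in two cases.

Suppose that $w_b>\tau$, which holds for at most $L/\tau$ blocks. Let $i$ be the most influential coordinate of $B_b$, and take $u_b'=u_b(x_i,z_{-i})$ for a fresh sample $z$. This has the same effect on the expectation as replacing $g$ by $\mathbb E_{B_b\setminus\{i\}}g$. The change is at most $\sqrt{\nu_b}$.

Suppose that $w_b\le\tau$. Let $H$ be the $L^2$ space of the coordinates outside $B_b$ and the randomness already used. As an $H$-valued function of $x_{B_b}$,
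$$g=g_0+\sum_{i\in B_b}X_i+R_b,\qquad g_0=\mathbb E_{B_b}g,\qquad X_i=\sum_{S\cap B_b=\{i\}}g_S.$$
Apply Lemma 2.2 with $\Phi(a)=\Psi(W+a)-\Psi(W)$ and $w=w_b$. The contribution of $g_0+\sum_iX_i$ changes by at most $C\tau^{1/22}w_b$. The contribution of $R_b$, before or after the replacement, is at most $C\tau^{1/4}\|R_b\|$ by Cauchy–Schwarz.

*Conclusion.* We end with a random additive map $p'=c+\sum_bu_b'$. Since $(x,\tilde x)$ is exchangeable,
$$\mathbb E[g\,\Psi(p')]=\mathbb E\big[f(x)\,G(p'(\tilde x)+\zeta)\big].$$
Once all randomness other than $x$ is fixed, $p'(\tilde x)+\zeta$ is additive in $x$. This expectation is therefore at most $\operatorname{opt}(f)$. Together with (6), this gives
$$\operatorname{opt}_\pi(f)\le\operatorname{opt}(f)+C\varepsilon+\|g-g^\pi\|+C\tau^{1/4}\sum_b\|R_b\|+\frac L\tau\Big(\sum_b\nu_b^2\Big)^{1/4}.$$
By (5), the last three terms have expectations at most $(\delta^2k)^{-1/2}$, $C\tau^{1/4}/\delta\le C\varepsilon$ and $(L/\tau)(\delta^2k)^{-1/4}$, respectively. The assumed bound on $k$ makes the first and third at most $\varepsilon$. ∎

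### 2.3 Additive Classifiers Under Modewise Sampling

The merged modes can be exponentially large, and we now subsample them. The parameters of a classifier are unbounded real vectors, so we first give a finite family of formulas for their optimal values.

**Lemma 2.4.** *For each $m$, there is a family $\Lambda$ of at most $(Nm+2t)^{t(t+1)}$ affine maps $\mathbb R^{tm+1}\to\mathbb R^t$ with the following property. For all $c_1,\ldots,c_m\in\mathbb R^t$ and all sufficiently large $R$, every value of the vector $(G(v+c_l))_{l\le m}$ is attained at $v=\varphi(c_1,\ldots,c_m,R)$ for some $\varphi\in\Lambda$.*

*Proof.* By the convention for ties, every value is attained on an open cell of the arrangement of hyperplanes $\ell_j(v+c_l)=0$. For large $R$, each cell meets $(-R,R)^t$ in the interior of a polytope. That interior contains the centroid of any $t+1$ affinely independent vertices. Each vertex solves $t$ independent equations chosen from the $Nm$ hyperplanes and the $2t$ faces of the box. The normals are fixed, so the solution is affine in $(c_1,\ldots,c_m,R)$. ∎

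**Proposition 2.5.** *Fix $\pi$. If $r\ge(2kN/\varepsilon)^C$, then $\mathbb E\operatorname{opt}(\mathbf T)\le\operatorname{opt}_\pi(f)+\varepsilon$.*

*Proof.* It again suffices to obtain error $C\varepsilon$. Choose $m=\mathrm{poly}(kN/\varepsilon)$ so that $k\sqrt{\log(2|\Lambda|)/m}\le\varepsilon$. Write $x[a]\in\Omega$ for the point queried at $a\in[r]^k$.

A *description* consists, for each $b$, of indices $a^{b,1},\ldots,a^{b,m}\in[r]^k$ and a vector $c^b=(c^b_1,\ldots,c^b_m,R^b)$. It defines a block-additive map $P=\sum_bP_b$ on all of $\Omega$ as follows. Set $P_b(y)=\varphi(c^b)$, where $\varphi$ is the first member of $\Lambda$ that maximizes
$$\sum_{l=1}^mf\big(y,\,x[a^{b,l}]_{[n]\setminus B_b}\big)\;G\big(\varphi(c^b)+c^b_l\big).$$
The *score* of the description is the average of $fG(P)$ over the points $x[a]$, $a\in[r]^k$.

We first show that some description has score at least $\operatorname{opt}(\mathbf T)-C\varepsilon$. Start with optimal tables $p_b:[r]\to\mathbb R^t$. For $b=1,\ldots,k$, draw the $a^{b,l}$ uniformly and independently. Using the current tables, set
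$$c^b_l=\sum_{b'\ne b}p_{b'}\big(a^{b,l}_{b'}\big).$$
Take $R^b$ large, and replace each $p_b(i)$ by $P_b(x^i_{B_b})$.

By Lemma 2.4, the new value maximizes, over all of $\mathbb R^t$, an $m$-sample estimate of the correlation on the slice $a_b=i$. On any $m$ samples, the competing functions take at most $|\Lambda|$ value vectors. By Lemma A.3(ii), step $b$ loses at most $C\varepsilon/k$ in expectation. The required description therefore exists.

We next show that descriptions are unlikely to overfit. Fix the indices $a^{b,l}$, and condition on the sample blocks $x^i_{B_b}$ that they mention, of which there are at most $km$ in each mode. As $(c^1,\ldots,c^k)$ varies, the function $G(P)$ on $\Omega$ is determined by the signs of the affine functions
$$\ell_j\big(\varphi(c^b)+c^b_l\big)\qquad\text{and}\qquad\ell_j\Big(\sum_b\varphi_b(c^b)\Big),\qquad\varphi,\varphi_b\in\Lambda .$$
There are at most $N(km|\Lambda|+|\Lambda|^k)$ of these, in $k(tm+1)$ variables. By Lemma A.3(i), at most $M$ functions $G(P)$ arise, where $\log M=\mathrm{poly}(kN/\varepsilon)$ does not depend on $r$.

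At most a fraction $k^2m/r$ of the entries involve a conditioned block. Each of the $M$ scores thus has conditional mean at most $\operatorname{opt}_\pi(f)+2k^2m/r$. The remaining sample blocks are independent because $\mu$ is a product. There are at most $kr$ of them, and each changes a score by at most $2/r$. By McDiarmid's inequality and a union bound that includes the choice of indices, some score exceeds $\operatorname{opt}_\pi(f)+2k^2m/r+\varepsilon$ with probability at most
$$r^{k^2m}M\exp\big(-\varepsilon^2r/(2k)\big).$$
For the stated $r$, both this probability and $2k^2m/r$ are at most $\varepsilon$. ∎

The two propositions combine to give the first main result.

**Theorem 2.6.** *For all $N$ and $\varepsilon$, there are $k,r\le(2N/\varepsilon)^C$ such that*
$$\operatorname{opt}(f)\le\mathbb E\operatorname{opt}(\mathbf T)\le\operatorname{opt}(f)+\varepsilon$$
*for every finite product space $(\Omega,\mu)$, every $f:\Omega\to[-1,1]$ and every rule $G$ of size at most $N$.*

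*Moreover, $\operatorname{opt}(f)$ can be estimated within $\varepsilon$, with probability $1-\eta$, from $(2N/\varepsilon)^C\log(2/\eta)$ samples from $\mu$ and nonadaptive queries to $f$. The queries depend on $G$ only through $N$. If $\operatorname{opt}(f)=1$, the estimate always equals $1$.*

*Proof.* An additive map on $\Omega$ induces an additive map on $[r]^k$, and each point $x[a]$ has law $\mu$. This gives the lower bound. The upper bound follows from Propositions 2.3 and 2.5, applied with $\varepsilon/2$.

Query $q$ independent uniform entries of $\mathbf T$. Let $V$ be the best empirical correlation on these entries over the functions $G(p)$ with $p$ additive on $[r]^k$. By Lemma A.3(i), there are at most $(Nr^k+1)^{krt}$ such functions. For $q=\mathrm{poly}(N/\varepsilon)$, Lemma A.3(ii) gives $|\mathbb EV-\operatorname{opt}(f)|\le2\varepsilon$. Average $C\varepsilon^{-2}\log(2/\eta)$ independent copies of $V$ and rescale $\varepsilon$.

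If $\operatorname{opt}(f)=1$, then $fG(p)=1$ on the support of $\mu$ for some additive $p$. Every query lies in that support, so $V=1$. ∎

For $\pm1$-valued $f$ and $G$, rejecting whenever the estimate is below $1$ gives a tester with one-sided error. Replacing $\eta$ by $\eta/|\mathcal G|$ lets the same queries serve every rule in a finite family $\mathcal G$.

### 2.4 Halfspaces Under Three-Valued Marginals

With three feature values, a halfspace has fewer free parameters than an additive threshold. The same weight governs both the common values of a feature and its rare value. We show that checking whether the labels are consistent with this restriction is expensive.

Fix $\gamma\in(0,1)$ and let $m=\lceil2/\gamma\rceil$. In this subsection, implicit constants may depend on $m$ and limits are taken as $n\to\infty$. Let $\lambda\in(0,1]$ be a constant to be chosen. Under $\mu_n$, each coordinate independently equals $\sqrt n$ (a *spike*) with probability $\lambda/n$ and is otherwise uniform on $\{\pm1\}$.

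Draw independent weights $w_i\sim\mathrm{Binomial}(m,1/2)$. In the *matched* case, set $c_i=(-1)^{w_i}$. In the *unmatched* case, draw independent uniform signs $c_i$. Define
$$Z(x)=n^{-1/2}\sum_{i:\,x_i=\pm1}w_ix_i,\qquad\sigma^2=\mathbb Ew_1^2,\qquad Z_\infty\sim\mathcal N(0,\sigma^2).$$
Let $\psi=\frac12\tanh$. The functions $\operatorname{sgn}(\cdot+a)$, $a=0,\ldots,m$, are linearly independent modulo null sets. Hence there are a smooth, compactly supported $\chi$ with $|\chi|\le1/2$ and a constant $\kappa>0$ such that
$$\mathbb E[\chi(Z_\infty)\operatorname{sgn}(Z_\infty+a)]=\kappa(-1)^a,\qquad a=0,\ldots,m.\tag{7}$$
Given $(w,c)$, draw the labels $f(x)\in\{\pm1\}$ independently on the support of $\mu_n$, with means
$$\mathbb Ef(x)=\begin{cases}\psi(Z(x))&\text{if $x$ has no spike,}\\ c_i\,\chi(Z(x))&\text{if the only spike of $x$ is at $i$,}\\ 0&\text{otherwise.}\end{cases}$$
Set $f=1$ outside the support.

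For a halfspace $h$, define
$$A(h)=\mathbb E[\psi(Z)h\mid\text{no spike}],\qquad B(h)=\frac1n\sum_ic_i\,\mathbb E[\chi(Z)h\mid\text{only spike at }i].$$
Neither quantity depends on $\lambda$. Call $(w,c)$ *typical* if the frequency of each possible value of $(w_i,c_i)$ is within $n^{-1/3}$ of its expectation. This holds with probability $1-o(1)$. For typical pairs, $Z$ converges in law to $Z_\infty$, uniformly over the conditionings above. In particular, $A(h)\le A^*+o(1)$, where $A^*=\mathbb E|\psi(Z_\infty)|$.

**Lemma 2.7.** *Along any sequence of typical pairs and halfspaces with $n\to\infty$ and $A(h)\to A^*$,*
$$B(h)=\frac\kappa n\sum_ic_i(-1)^{w_i}+o(1).$$

*Proof.* Write $h=\operatorname{sgn}Z'$, where $Z'=\theta+n^{-1/2}\langle v,x\rangle$ is scaled so that $\theta^2+\|v\|^2/n=\sigma^2$. Let $x$ be uniform on $\{\pm1\}^n$. The hypothesis gives $\mathbb E[|\psi(Z)|\,1_{h\ne\operatorname{sgn}Z}]\to0$, and hence $\Pr[ZZ'\ge0]\to1$.

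Write $Z'=aZ+R$ with $\mathbb E[ZR]=0$. Every subsequence has a further subsequence along which $a\to a_\infty$ and $(Z,R)$ converges in law to some $(Z_\infty,R_\infty)$.

These two limits are independent. Indeed, at most $\sigma^2n^{1/4}$ coordinates have a coefficient in $R$ exceeding $n^{-1/8}$ in absolute value. They contribute $o(1)$ to $Z$ and to $\mathbb E[ZR]$. By the central limit theorem, the contributions of the other coordinates to $Z$ and $R$ are asymptotically jointly Gaussian and uncorrelated. They are also independent of the exceptional coordinates.

We have $Z_\infty(a_\infty Z_\infty+R_\infty)\ge0$ almost surely. Since $Z_\infty$ has positive density on both sides of zero, independence forces $R_\infty=0$, and then $a_\infty\ge0$. The fourth moments of $R$ are bounded, so $\mathbb ER^2\to0$. The scaling now gives $a_\infty=1$. Along the whole sequence, therefore,
$$\theta^2+\|v-w\|^2/n=\mathbb E(Z'-Z)^2\to0.$$

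In particular, $v_i-w_i=o(1)$ uniformly over all but $o(n)$ indices. If the only spike is at such an index $i$, then $Z'$ differs from $Z+w_i$ by $o(1)$ in $L^2$. By (7), the corresponding conditional expectation in $B(h)$ is $\kappa(-1)^{w_i}+o(1)$. ∎

The best halfspace thus depends on whether the signs are matched. The next result shows that queries cannot detect this.

**Proposition 2.8.** *For any adaptive algorithm making at most $q=\lfloor n^{1-\gamma}\rfloor$ queries, the transcripts in the matched and unmatched cases have total variation distance $o(1)$.*

*Proof.* We may assume that the algorithm is deterministic and never repeats a query. We also reveal $c_i$ at the first query in the support whose only spike is at $i$. Let $P_a$ be the experiment in which the first $a$ revealed signs are matched and the later ones are independent and uniform. Then $P_0$ and $P_q$ are the unmatched and matched cases.

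A transcript $\omega$ revealing fewer than $a$ signs has the same probability under $P_a$ and $P_{a-1}$. Otherwise, let $i$ be its $a$th revealed index. Then $P_a(\omega,w)=P_{a-1}(\omega,w)\,(1+c_i(-1)^{w_i})$, so
$$|P_a(\omega)-P_{a-1}(\omega)|\le\sum_{w_{-i}}\Big|\sum_{w_i=0}^m(-1)^{w_i}P_{a-1}(\omega,w)\Big|.\tag{8}$$

Fix $\omega$ and $w_{-i}$. As a function of $w_i$, the probability $P_{a-1}(\omega,w)$ is proportional to $\binom m{w_i}e^{L_i(w_i)}$, where
$$L_i(s)=\sum_l\log\big(1+y_lM_l(s)\big).$$
Here $y_l$ is the $l$th label, and $M_l(s)$ is its mean when $w_i$ is replaced by the real number $s$ and the revealed signs are held fixed. We have $|M_l|\le1/2$ and $|\partial Z/\partial s|\le n^{-1/2}$. With $\rho=\sqrt{q\log n/n}=o(1)$, it follows that
$$|L_i^{(j)}|=O(qn^{-j/2})=O(\rho^j),\qquad2\le j\le m.$$

The function $L_i$ can be defined in the same way for every coordinate $i$. For fixed $i$ and given $w$, the derivative $L_i'(w_i)$ is a sum of martingale differences of size $O(n^{-1/2})$, because
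$$\sum_{y=\pm1}\frac{1+yM_l}2\cdot\frac{yM_l'}{1+yM_l}=0.$$
By Azuma's inequality and a union bound, $|L_i'(w_i)|=O(\rho)$ for all $i$, except with $P_{a-1}$-probability $n^{-2}$. The bound on $L_i''$ extends this estimate to all of $[0,m]$. Thus the pairs $(\omega,w_{-i})$ for which $\sup_{[0,m]}|L_i'|=O(\rho)$ fails have total probability at most $n^{-2}$.

For every other pair, $e^{L_i}$ varies by a bounded factor on $[0,m]$, and its $m$th derivative is $O(\rho^m)e^{L_i}$. The sum $\sum_s(-1)^s\binom mse^{L_i(s)}$ is, up to sign, an $m$th finite difference. It therefore equals that derivative at some point of $[0,m]$, again up to sign. The inner sum in (8) is consequently $O(\rho^m)\,P_{a-1}(\omega,w_{-i})$.

Summing over $\omega$ and $a$ bounds the total variation distance by $O(q\rho^m+qn^{-2})$. This is $o(1)$ because $m\gamma\ge2$. ∎

**Theorem 2.9.** *For every $\gamma\in(0,1)$, there is $\varepsilon>0$ such that the following holds for all large $n$. There is a distribution on $\mathbb R^n$ with independent, identically distributed, three-valued coordinates under which estimating the distance to halfspaces within $\varepsilon$, with probability $2/3$, requires more than $n^{1-\gamma}$ queries. The algorithm may know the distribution and may query adaptively anywhere in $\mathbb R^n$.*

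*Proof.* By Lemma 2.7, there is a constant $\lambda\in(0,1]$ such that, for large $n$ and all typical unmatched pairs,
$$A(h)\ge A^*-\lambda\quad\Longrightarrow\quad B(h)\le\kappa/2.$$
Otherwise, some sequence would have $A(h)\to A^*$ and $B(h)>\kappa/2$, although $n^{-1}\sum_ic_i(-1)^{w_i}\to0$. Use this $\lambda$ in $\mu_n$.

Every point has mass at most $2^{-n}$, and halfspaces induce at most $(3^n+1)^{n+1}$ functions on the support. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ over the labels,
$$\mathbb E_{\mu_n}[fh]=e^{-\lambda}\big(A(h)+\lambda B(h)\big)+o(1)$$
uniformly in $h$.

In the matched case, $h=\operatorname{sgn}\langle w,x\rangle$ has $A(h)\to A^*$. By Lemma 2.7, its correlation with $f$ is $e^{-\lambda}(A^*+\lambda\kappa)-o(1)$. In the unmatched case, the implication above and $|B(h)|\le1/2$ bound every correlation by $e^{-\lambda}(A^*+\lambda\kappa/2)+o(1)$.

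With probability $1-o(1)$, the distances in the two cases are therefore separated by $e^{-\lambda}\lambda\kappa/4-o(1)$. An estimator with accuracy $\varepsilon=e^{-\lambda}\lambda\kappa/10$ distinguishes the cases with probability $2/3-o(1)$. By Proposition 2.8, it makes more than $n^{1-\gamma}$ queries. ∎

## 3 Significance and Impact

For Boolean and categorical features, independence alone makes it possible to evaluate a linear classifier family with a dimension-free number of labels. The estimator needs no knowledge of the marginals and never inspects a feature value. It only recombines blocks of unlabeled examples. The same guarantee covers intersections of halfspaces, generalized additive classifiers, and threshold networks whose first layer has width $N$ and whose later layers are given.

For numerical features, independence is not enough. The marginals in Theorem 2.9 are known, identical and of bounded variance, yet estimating the best error is almost as costly as learning. The two theorems apply to the same hard instances. On those instances, the best additive classifier is cheap to evaluate although the best linear classifier is not.

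Several questions remain. The exponent in Theorem 2.6 is large and has not been optimized. The theorem bounds samples and queries, and maximizing over the sketch by enumeration takes time exponential in $\mathrm{poly}(N/\varepsilon)$, though independent of $n$. Theorem 2.9 concerns distance estimation and does not determine the cost of non-tolerant testing with three-valued features. Finally, Lemma 2.1 uses one scale for each linear form. Polynomials of higher degree can need different scales at different inputs, and our proof does not cover them.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. 2003. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67.

[2] E. Blais. 2009. Testing juntas nearly optimally. In *STOC*.

[3] E. Blais, R. O'Donnell, and K. Wimmer. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

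[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] X. Chen and S. Patel. 2022. Distribution-free testing for halfspaces (almost) requires PAC learning. In *SODA*.

[6] A. De, E. Mossel, and J. Neeman. 2021. Robust testing of low-dimensional functions. In *STOC*. arXiv:2004.11642.

[7] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. 2004. Testing juntas. *J. Comput. Syst. Sci.* 68.

[8] O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property testing and its connection to learning and approximation. *J. ACM* 45.

[9] N. Harms. 2019. Testing halfspaces over rotation-invariant distributions. In *SODA*.

[10] M. A. Iwen, D. Needell, E. Rebrova, and A. Zare. 2021. Lower memory oblivious (tensor) subspace embeddings with fewer random bits: Modewise methods for least squares. *SIAM J. Matrix Anal. Appl.* 42.

[11] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio. 2010. Testing halfspaces. *SIAM J. Comput.* 39.

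[12] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171.

[13] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

[14] V. V. Petrov. 1975. *Sums of Independent Random Variables*. Springer.

[15] M. Pietrosanu, B. Jiang, and L. Kong. 2024. Oblivious subspace embeddings for compressed Tucker decompositions. arXiv:2406.09387.

## A Additional Background Results

The first result is Esseen's form of the Kolmogorov–Rogozin inequality [14, Chapter III].

**Lemma A.1.** *Let $V_1,\ldots,V_k$ be independent real random variables, with independent copies $V_b'$. Then*
$$\sup_y\Pr\Big[\Big|\sum_bV_b-y\Big|\le1\Big]\le C\Big(\sum_b\mathbb E\min\big(1,(V_b-V_b')^2\big)\Big)^{-1/2}.$$

**Lemma A.2.** *Let $V_i$ be independent centered vectors in a Hilbert space, with $\|V_i\|\le\beta$ and $\sum_i\mathbb E\|V_i\|^2\le w$. Then $\mathbb E\|\sum_iV_i\|^4\le\beta^2w+3w^2$.*

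*Proof.* The fourth moment expands to
$$\sum_i\mathbb E\|V_i\|^4+\sum_{i\ne l}\big(\mathbb E\|V_i\|^2\,\mathbb E\|V_l\|^2+2\,\mathbb E\langle V_i,V_l\rangle^2\big).$$
The first sum is at most $\beta^2w$, and the second is at most $3w^2$ by Cauchy–Schwarz. ∎

The remaining facts are standard. Part (i) below follows from Sauer's lemma, and part (ii) from symmetrization and the maximal inequality for finite classes. For these tools and the inequalities of Hoeffding, Azuma and McDiarmid, see [4].

**Lemma A.3.** *(i) Any $F$ affine functions on $\mathbb R^D$ have at most $(F+1)^D$ joint patterns under $\operatorname{sgn}$.*

*(ii) Suppose that a class of $[-1,1]$-valued functions takes at most $M$ value vectors on any $m$ points. For $m$ independent, identically distributed samples, the expected supremum over the class of the absolute difference between empirical and true means is at most $C\sqrt{\log(2M)/m}$.*
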